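# Annealing Schedules and Rounding Guarantees for Quantized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise annealing (ANA) trains a quantized network by smoothing its quantizers with noise and then shrinking the noise to zero. Its convergence theory keeps the weights fixed during the annealing. We ask how good the quantized weights are when they are trained during the annealing, and how the answer depends on the schedule. We compare the final loss with the best worst-case guarantee that any rounding method can give for the same Hessian. For least squares with $n$ binary weights and uniform noise, the best schedule with convex variance loses a factor $\Theta(n^{2/3})$, however long it runs. This class contains the linear and quadratic decays used in practice. With a fixed number $p$ of convex pieces, the factor is $\Theta(n^{2/(2p+1)})$. With concave variance it is $\Theta(\log n)$, which is optimal among all schedules whose annealing rate has at most $\sqrt n$ monotone stretches. The upper bounds need no randomness beyond the initialization, and they extend to non-convex analytic losses.

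## 1 Introduction

Quantized neural networks (QNNs) restrict their weights to a few levels, which saves memory and simplifies arithmetic. Quantizers are step functions, so they pass no useful gradient. Spallanzani, Cavigelli, Leonardi, Bertogna and Benini [1] proposed to add noise to the argument of each quantizer, to train the expectation, and to remove the noise gradually. They called this algorithm *additive noise annealing*, and they let the noise amplitude decay linearly or quadratically.

The theory behind ANA says that the smoothed network converges to the quantized one when the parameters are fixed [1, 2, 3]. During training the parameters move. A weight can approach its threshold as fast as the noise shrinks, so that its smoothed value stays fractional until the last step. The convergence theorems therefore do not bound the loss of the returned network, and they do not say how the weight noise should decay.

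We study this question for synchronous ANA with uniform weight noise and gradient descent updates. Our contributions are as follows.

1. We identify the quantity that controls the outcome. It is the noise variance removed per unit of learning rate, which we call the *annealing rate* (Lemma 1).
2. We give a schedule with $p$ increasing rates and bound the loss of the quantized weights it returns, both for least squares and for non-convex analytic losses (Theorem 1).
3. We prove that, for each fixed $p$, the best approximation ratio of schedules with $p$ convex pieces is $\Theta(n^{2/(2p+1)})$ (Theorem 2). In particular, no stable tuning of a linear, quadratic or exponential decay beats the order $n^{2/3}$.
4. We prove that the best ratio of concave schedules is $\Theta(\log n)$, and that up to $\sqrt n$ alternating convex and concave stretches do not improve it (Theorem 3).

## 2 Related work

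The first convergence theorem for ANA [1] assumes continuous layer maps. Leonardi and Spallanzani [2] made it quantitative and treated Heaviside activations. Spallanzani, Leonardi and Benini [3] derived conditions on the relative annealing speeds of different layers and tested power-law decays. These theorems concern the forward map at fixed parameters. Other methods also anneal a soft quantizer [4, 5], with schedules chosen heuristically. Analyses of straight-through training and its relatives [6, 7, 8] address a different iteration. We know of no earlier result that determines the approximation ratio of an annealed quantizer as a function of its schedule.

Lemma 1 rewrites ANA as descent on a loss with a concave penalty. Increasing such a penalty is an established heuristic, both in combinatorial optimization [9] and in quantization, for example in ProxQuant [10] and AdaRound [11]. A related change of variables underlies the mirror descent view of [12].

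Our benchmark comes from discrepancy theory. Up to constants, it is the squared hereditary $\ell_2$-discrepancy [13, 14]. Larsen [14] computes colorings within a factor $O(\log n)$ of this quantity by repeated eigendecompositions. Pesenti and Vladu [15] round a smooth potential by moving along directions of small curvature. DiscQuant [16] brings discrepancy methods to weight quantization. From [14, 15] we borrow the idea of charging the rounding cost to small eigenvalues on the coordinates that are still fractional. We do not improve Larsen's factor. We determine which schedules let ANA reach it, and how far the others fall short.

Part (ii) of Theorem 1 adapts the stable manifold argument of Lee et al. [17]. One of our constructions uses Madow's systematic sampling [18].

## 3 A mathematical formulation of annealing schedules

Let $\zeta$ be the sign function, with $\zeta(0)=1$. If $\nu$ is uniform on $[-\varsigma,\varsigma]$, then $\mathbb E[\zeta(w+\nu)]=\operatorname{clip}(w/\varsigma)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. Let $\mathcal L(u)$ be the training loss as a function of $n\ge2$ smoothed weights $u\in[-1,1]^n$.

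A **schedule** consists of amplitudes $\varsigma_0\ge\dots\ge\varsigma_N>0$ and learning rates $\eta_0,\dots,\eta_{N-1}>0$. ANA iterates

$$
w_{t+1}=w_t-\eta_t\,\nabla_w\big[\mathcal L(\operatorname{clip}(w/\varsigma_t))\big]_{w=w_t}, \tag{1}
$$

with the derivative of $\operatorname{clip}$ set to zero at $\pm1$. It then removes the remaining noise and returns $q=\zeta(w_N)$. The same model describes a multi-step quantizer, as long as each weight only meets the noise window of one threshold. The two signs then stand for the two adjacent levels.

Write $z_t=w_t/\varsigma_t$ and $u_t=\operatorname{clip}(z_t)$. Weight $i$ is **free** at time $t$ if $|z_{t,i}|<1$, and **frozen** otherwise. Let $S_t$ be the set of free weights. The **annealing rate** is

$$
\kappa_t=\frac{\varsigma_t(\varsigma_t-\varsigma_{t+1})}{\eta_t}.
$$

We also set

$$
\beta_t=\frac{\varsigma_t}{\varsigma_{t+1}},\qquad \gamma_t=\frac{\eta_t}{\varsigma_t^2},\qquad h_t=\beta_t\gamma_t,
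$$

so that $\beta_t=1+h_t\kappa_t$. Finally, let

$$
E_\kappa(u)=\mathcal L(u)+\frac\kappa2\sum_{i=1}^n(1-u_i^2).
$$

**Lemma 1 (Annealing as a concave penalty).** *A frozen weight stays frozen with the same sign. For $i\in S_t$,*

$$
z_{t+1,i}=\beta_t\big(u_{t,i}-\gamma_t\partial_i\mathcal L(u_t)\big)=u_{t,i}+h_t\big(\kappa_tu_{t,i}-\partial_i\mathcal L(u_t)\big). \tag{2}
$$

*If $h_t\nabla^2\mathcal L\preceq I$ on the cube, then $E_{\kappa_t}(u_{t+1})\le E_{\kappa_t}(u_t)-|u_{t+1}-u_t|^2/(2h_t)$.*

The proof is given in Appendix A. The lemma shows that the push towards the quantization levels depends on the speed at which the noise is removed. A small amplitude by itself has no such effect.

For small steps, $\kappa_t$ is minus one half of the derivative of $\varsigma^2$ with respect to the training time $\eta_0+\dots+\eta_{t-1}$. We therefore call a schedule **convex** if its rate is non-increasing, and **concave** if its rate is non-decreasing. If the amplitude is itself a convex function of training time, then $\kappa_t$ is a product of two non-negative, non-increasing factors. Hence linear, quadratic and exponential decays are convex for every choice of learning rates.

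Let $\mathcal C_p$ be the class of schedules whose rate is a concatenation of at most $p$ non-increasing sequences. Let $\mathcal M_p\supset\mathcal C_p$ be the class in which each of these sequences may be monotone in either direction.

To compare schedules we use the **least-squares losses**

$$
\mathcal L(u)=\tfrac12(u-u^*)^\top H(u-u^*),\qquad 0\ne H\succeq0,\quad u^*\in(-1,1)^n. \tag{3}
$$

This is the excess square loss of a linear output neuron on fixed features, with full-precision optimum $u^*$. A schedule is **stable** if $\gamma_t\|H\|\le1$ for all $t$. This is the usual step-size condition, since the curvature in the variable $w$ is $\|H\|/\varsigma_t^2$.

The **optimal rounding guarantee** for $H$ is

$$
R(H)=\max_{u\in[-1,1]^n}\ \min_q\ \tfrac12(q-u)^\top H(q-u),
$$

where $q\in\{-1,1\}^n$ must agree with $u$ wherever $|u_i|=1$. It is the smallest loss that can be guaranteed, for all full-precision weights, by a method that leaves quantized weights unchanged.

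We start ANA from a slightly perturbed optimum: $u_0$ is uniform in the box $u^*+[-r,r]^n$. The **approximation ratio** of a class $\mathcal S$ of schedules is

$$
A_n(\mathcal S)=\sup_{H,u^*}\ \limsup_{r\to0}\ \inf_{\text{stable schedules in }\mathcal S}\ \frac{\mathbb E[\mathcal L(q)]}{R(H)} .
$$

The schedule may thus have any length, and it may be tuned to $H$, $u^*$ and $r$.

For a general loss, we call $B>0$ a **curvature bound** if

$$
|\partial_i\partial_j\mathcal L(u)|\le B\qquad\text{and}\qquad |S|\,\lambda_{\min}\big(\nabla^2\mathcal L(u)_{SS}\big)\le B \tag{4}
$$

for all $u$ in the cube, all $i,j$, and all non-empty sets $S$ of weights. For the loss (3), $B=2R(H)$ is a curvature bound. To obtain the second inequality, take $u=0$ on $S$ and $u=1$ elsewhere in the definition of $R(H)$. Singletons then give $H_{ii}\le2R(H)$, and $H\succeq0$ bounds the other entries.

Rounding $u^*$ to the nearest vertex therefore costs at most $n^2R(H)$. This order is attained by $H=\mathbf 1\mathbf 1^\top$ and $u^*=\frac12\mathbf 1$, for which $R(H)=1/2$ and the cost is $n^2/8$. The same example shows why the start must be perturbed. From $u_0=u^*$, all weights remain equal under every schedule.

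## 4 The *staircase* schedule

Lemma 1 suggests that a set $S$ of weights can remain free at rate $\kappa$ only if $\nabla^2\mathcal L_{SS}\succeq\kappa I$. By (4), this leaves at most $B/\kappa$ free weights. A higher rate is then cheap, because the penalty acts on these weights alone. This leads to rates that increase geometrically.

**Algorithm 1: ANA with the staircase schedule**

*Input:* $w_0$, $\varsigma_0$, a curvature bound $B$, and times $0=t_0<t_1<\dots<t_p=N$.

1. Set $\rho=n^{2/(2p+1)}$ and $h=1/(2nB)$.
2. For $j=1,\dots,p$, set $\kappa^{(j)}=B\rho^j/n$. For $t=t_{j-1},\dots,t_j-1$:
   - set $\varsigma_{t+1}=\varsigma_t/(1+h\kappa^{(j)})$ and $\eta_t=h\varsigma_t\varsigma_{t+1}$;
   - apply the update (1).
3. Return $q=\zeta(w_N)$.

In stage $j$ we have $h_t=h$ and $\kappa_t=\kappa^{(j)}$. The schedule is concave and belongs to $\mathcal C_p$. It is stable for (3), because $\|H\|\le nB$. The amplitudes become very small, but the equivalent iteration (2) never needs to store them.

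**Theorem 1 (Loss after staircase annealing).** *Let $B$ be a curvature bound for $\mathcal L$, let $\delta\in(0,1)$, and let $u_0$ be uniform in a box of half-width $r$ contained in $(-1,1)^n$.*

*(i) Let $\mathcal L$ have the form (3). Take $t_j=2^j\lceil Cn^3\log(n/(r\delta))\rceil$ for $j\ge1$, where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\delta$,*

$$
\mathcal L(q)\le2\mathcal L(u_0)+72\,p\,n^{2/(2p+1)}B .
$$

*(ii) Let $\mathcal L$ be real analytic on $\mathbb R^n$, not necessarily convex. Then there are deterministic times $t_1<\dots<t_p$ such that, with probability at least $1-\delta$,*

$$
\mathcal L(q)\le\mathcal L(u_0)+2\,p\,n^{2/(2p+1)}B .
$$

The proof is given in Appendix A. For $p=\lceil\log_2n\rceil$, the added loss is $O(B\log n)$, and part (i) uses $O(n^4\log(n/(r\delta)))$ steps. Part (ii) covers, for example, the square or cross-entropy loss of a feedforward network of any depth whose multi-step activations are smoothed by a fixed Gaussian noise. It gives no bound on the number of steps.

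## 5 Worst-case evaluation

We now show that the exponents of Theorem 1 cannot be improved. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2 (Schedules with $p$ convex pieces).** *For all $n\ge2$ and $p\ge1$,*

$$
\frac cp\,n^{2/(2p+1)}\ \le\ A_n(\mathcal C_p)\ \le\ Cp\,n^{2/(2p+1)} .
$$

*For each $n$ and $p$, a single loss (3) gives the lower bound for every stable schedule in $\mathcal C_p$ and every start with $\|u_0-u^*\|_\infty\le(360\,p\,81^p)^{-1}$.*

The hard loss consists of blocks at $p+1$ scales of curvature. A block is rounded badly if the rate never reaches its scale, and also if the rate jumps past its scale. A convex piece starts at its highest rate, so it can deal with only one new scale. The radius of the allowed starts does not depend on $n$.

**Corollary 1.** *The best convex schedules have ratio $\Theta(n^{2/3})$. A sequence of classes $\mathcal C_{p(n)}$ has polylogarithmic ratio if and only if $p(n)=\Omega(\log n/\log\log n)$.*

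This follows from Theorem 2 and the inclusions $\mathcal C_p\subset\mathcal C_{p+1}$. The next result shows that the remaining logarithm is a property of ANA, and not a loss in our analysis.

**Theorem 3 (The logarithmic barrier).** *Let $\mathcal S$ be the class of concave schedules, or any class $\mathcal M_P$ with $1\le P\le\sqrt n$. Then*

$$
c\log n\le A_n(\mathcal S)\le C\log n .
$$

Both theorems are proved in Appendix A. Table 1 collects the results.

*Table 1: Best approximation ratio for least squares with $n$ binary weights.*

| Method | Annealing rate | Ratio |
|---|---|---|
| Rounding to the nearest level | no annealing | $\Theta(n^2)$ |
| ANA, convex schedule | non-increasing | $\Theta(n^{2/3})$ |
| ANA, two convex pieces | increases once | $\Theta(n^{2/5})$ |
| ANA, $p$ convex pieces, $p$ fixed | increases $p-1$ times | $\Theta(n^{2/(2p+1)})$ |
| ANA, concave schedule | non-decreasing | $\Theta(\log n)$ |

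## 6 Conclusions

We determined how the shape of the schedule controls the worst-case loss of ANA. Convex decays, which include those of [1], lose a polynomial factor that more training time cannot remove. Each additional convex piece lowers the exponent by a known amount, and concave schedules reach a logarithmic factor.

Our results concern uniform weight noise with a common amplitude, equal forward and backward noise, and gradient descent. They do not cover Adam, asynchronous ANA, or the annealing of activations, all of which appear in the experiments of [1]. They are worst-case statements, and we have run no experiments. Two mathematical questions remain open: the factor $p^2$ between the bounds of Theorem 2, and whether a schedule whose rate oscillates arbitrarily often can beat $\log n$.

## References

[1] M. Spallanzani, L. Cavigelli, G. P. Leonardi, M. Bertogna, and L. Benini, "Additive noise annealing and approximation properties of quantized neural networks," arXiv:1905.10452, 2019.

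[2] G. P. Leonardi and M. Spallanzani, "Analytical aspects of non-differentiable neural networks," arXiv:2011.01858, 2020.

[3] M. Spallanzani, G. P. Leonardi, and L. Benini, "Training quantised neural networks with STE variants: the additive noise annealing algorithm," *CVPR*, 2022.

[4] E. Agustsson et al., "Soft-to-hard vector quantization for end-to-end learning compressible representations," *NeurIPS*, 2017.

[5] G. Wang, F. Wang, Z. Lv, Y. Zong, and T. Yang, "HESTIA: A Hessian-guided differentiable quantization-aware training framework for extremely low-bit LLMs," arXiv:2601.20745, 2026.

[6] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," *NeurIPS*, 2017.

[7] H. Li, J. Ma, and Y. Cui, "Understanding quantization-aware training: Gradients at quantized weights bias to the low-loss basin," arXiv:2606.09012, 2026.

[8] S.-A. Xu, H. Li, J. Ma, and Y. Cui, "Beyond shadow weights: Quantization-aware training as quantized-endpoint descent," arXiv:2609.21834, 2026.

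[9] Z.-Y. Liu and H. Qiao, "GNCGCP: Graduated nonconvexity and graduated concavity procedure," arXiv:1308.6388, 2013.

[10] Y. Bai, Y.-X. Wang, and E. Liberty, "ProxQuant: Quantized neural networks via proximal operators," *ICLR*, 2019.

[11] M. Nagel, R. A. Amjad, M. van Baalen, C. Louizos, and T. Blankevoort, "Up or down? Adaptive rounding for post-training quantization," *ICML*, 2020.

[12] T. Ajanthan, K. Gupta, P. Torr, R. Hartley, and P. Dokania, "Mirror descent view for neural network quantization," *AISTATS*, 2021.

[13] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[14] K. G. Larsen, "Constructive discrepancy minimization with hereditary L2 guarantees," arXiv:1711.02860, 2017.

[15] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," arXiv:2211.05509, 2022.

[16] J. Chee et al., "DiscQuant: A quantization method for neural networks inspired by discrepancy theory," arXiv:2501.06417, 2025.

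[17] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *COLT*, 2016.

[18] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[19] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[20] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

## Appendix A: Proofs

We write $|x|$ for the Euclidean norm and $\|H\|$ for the operator norm. We often use the identity

$$
\beta_t(1-\gamma_t\lambda)=1+h_t(\kappa_t-\lambda).
$$

For a stable schedule, both sides are non-negative whenever $\lambda\le\|H\|$.

### Proof of Lemma 1

If $|w_{t,i}|\ge\varsigma_t$, the $i$-th component of the gradient in (1) vanishes. Since $\varsigma_{t+1}\le\varsigma_t$, the weight stays frozen. Otherwise

$$
w_{t+1,i}=\varsigma_tu_{t,i}-(\eta_t/\varsigma_t)\,\partial_i\mathcal L(u_t),
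$$

and division by $\varsigma_{t+1}$ gives (2).

Thus $u_{t+1}$ is the projection of $u_t-h_t\nabla E_{\kappa_t}(u_t)$ onto the closed face of the cube fixed by the frozen weights. This face contains $u_t$, so the step $\Delta=u_{t+1}-u_t$ satisfies $\nabla E_{\kappa_t}(u_t)\cdot\Delta\le-|\Delta|^2/h_t$. The last claim follows from Taylor's formula and $\nabla^2E_{\kappa_t}\preceq\nabla^2\mathcal L\preceq I/h_t$. ∎

### Proof of Theorem 1

We first show that a set of weights with a direction of low curvature is unlikely to stay free. The Jacobians of successive steps do not commute, because the free set changes. We get around this by following one vector backwards in time.

**Lemma 2.** *Consider a loss (3), a stable schedule, and $u_0$ as in Theorem 1. Let $\lambda\ge0$ satisfy $\gamma_s\lambda<1$ for all $s<t$. Then*

$$
\mathbb P\big(S_t\ne\emptyset,\ \lambda_{\min}(H_{S_tS_t})\le\lambda\big)\le\frac{n\,(2t+1)^n}{r\prod_{s<t}\big(1+h_s(\kappa_s-\lambda)\big)} .
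$$

*Proof.* A *history* records, for each weight, either that it is free at time $t$ or the time and sign of its freezing. There are at most $(2t+1)^n$ histories. Fix one that belongs to the event in question. It determines the sets $S_0\supset\dots\supset S_t$.

Choose a unit vector $v_t$ supported on $S_t$ with $v_t^\top Hv_t\le\lambda$. For $s=t-1,\dots,0$, define

$$
v_s=\beta_s(I-\gamma_sH_{S_sS_s})v_{s+1},
$$

where vectors are extended by zero. On this history the frozen coordinates are constants. Hence (2) gives $v_t\cdot u_t=v_0\cdot u_0+b$, where $b$ depends only on the history.

Suppose that $v_{s+1}\neq0$ has Rayleigh quotient at most $\lambda$ with respect to $H$. It is supported on $S_s$, so its normalized spectral measure $\mu$ for $H_{S_sS_s}$ has mean at most $\lambda$. By Cauchy–Schwarz,

$$
|v_s|\ge\frac{v_s\cdot v_{s+1}}{|v_{s+1}|}\ge\beta_s(1-\gamma_s\lambda)\,|v_{s+1}|>0 .
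$$

The function $(1-\gamma_sx)^2$ is non-increasing on $[0,\|H\|]$. By Chebyshev's association inequality, the Rayleigh quotient of $v_s$ is therefore

$$
\frac{\int x(1-\gamma_sx)^2\,d\mu}{\int(1-\gamma_sx)^2\,d\mu}\le\int x\,d\mu\le\lambda .
$$

Induction gives $|v_0|\ge\prod_{s<t}(1+h_s(\kappa_s-\lambda))$.

The history forces $|v_0\cdot u_0+b|\le\sqrt n$. Some coordinate of $v_0$ has modulus at least $|v_0|/\sqrt n$. Conditioning on the other coordinates of $u_0$ bounds the probability of the history by $n/(r|v_0|)$. A union bound finishes the proof. ∎

In Algorithm 1 we have $h\|\nabla^2\mathcal L\|\le1/2$ on the cube. By Lemma 1, $E_{\kappa^{(j)}}$ does not increase during stage $j$. Raising the rate to $\kappa^{(j)}$ at time $t_{j-1}$ adds at most $\kappa^{(j)}|S_{t_{j-1}}|/2$ to the energy. Therefore

$$
\mathcal L(u_N)\le E_{\kappa^{(p)}}(u_N)\le\mathcal L(u_0)+\frac12\sum_{j=1}^p\kappa^{(j)}|S_{t_{j-1}}| . \tag{5}
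$$

We also note that $n/\rho^p=\sqrt\rho$, and that $q-u_N$ is supported on $S_N$ with entries of modulus at most $1$.

**Part (i).** Fix $j\ge1$ and apply Lemma 2 with $t=t_j$ and $\lambda=\kappa^{(j)}/8$. Put $x=h\kappa^{(j)}$, so that $1/(2n^2)\le x\le1/2$.

Each step of stage $j$ contributes the factor $1+7x/8\ge e^{x/2}$ to the product. Each earlier step contributes at least $1-x/8\ge e^{-x/4}$. At least half of the first $t_j$ steps belong to stage $j$. The probability in Lemma 2 is thus at most

$$
\frac nr\,(2t_j+1)^n\exp\Big(-\frac{t_j}{16n^2}\Big)\le\frac\delta{t_j},
$$

provided that $C$ is large enough. These bounds sum to at most $\delta$.

Outside the corresponding events, (4) gives $|S_{t_j}|\le8B/\kappa^{(j)}=8n/\rho^j$ for all $j\ge1$. Also $|S_0|=n$. Then (5) gives $\mathcal L(u_N)\le\mathcal L(u_0)+4p\rho B$, and

$$
\mathcal L(q)\le2\mathcal L(u_N)+(q-u_N)^\top H(q-u_N)\le2\mathcal L(u_N)+B|S_N|^2\le2\mathcal L(u_0)+(8p+64)\rho B .
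$$

**Part (ii).** We use two published results.

- Let $f$ be real analytic and let $x_{k+1}=x_k-h\nabla f(x_k)$ be bounded. If $f(x_k)-f(x_{k+1})\ge\sigma|\nabla f(x_k)|\,|x_{k+1}-x_k|$ for some $\sigma>0$ and all $k$, then $x_k$ converges [19, Theorem 3.2].
- Let $\bar x$ be a fixed point of a smooth local diffeomorphism whose differential at $\bar x$ has an eigenvalue of modulus greater than $1$. Then $\bar x$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a Lebesgue null set [20, Theorem III.7].

Call a subset of the cube *negligible* if it contains no vertex and meets every open face of positive dimension in a null set of that face. Fix a rate $\kappa>0$. On an open face with free set $S$, the map $G(u_S)=u_S-h\nabla_SE_\kappa(u)$ satisfies $DG\succeq I/2$. It is thus a local diffeomorphism near the closed face. One step of ANA applies $G$ and then clips. By Fubini's theorem, the preimage of a negligible set under one step is negligible. So the law of $u_t$ never charges a negligible set.

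Now start from such a law and run ANA forever at rate $\kappa$. Every orbit eventually stays at a vertex or in one open face, say with free set $S$. In the second case it is from then on an orbit of $G$. By Lemma 1 and the first cited result, with $\sigma=1/2$, it converges to a point $\bar u$. This point satisfies $\nabla_SE_\kappa(\bar u)=0$.

If $\lambda_{\min}(\nabla^2\mathcal L(\bar u)_{SS})<\kappa$, then $DG(\bar u)$ has an eigenvalue greater than $1$. Countably many neighborhoods $U$ from the second cited result cover all such fixed points. The starts that converge to them therefore lie in a countable union of iterated preimages of negligible sets. By (4), we conclude that almost surely $|S_t|\le B/\kappa$ for all large $t$, and $\nabla_{S_t}E_\kappa(u_t)\to0$.

We can thus choose $t_1,\dots,t_p$ one after another so that, with probability at least $1-\delta$,

$$
|S_{t_j}|\le n/\rho^j\ \text{ for all }j,\qquad\sum_{i\in S_N}|\partial_iE_{\kappa^{(p)}}(u_N)|\le\rho B/2 .
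$$

Taylor's formula, (4) and (5) then give

$$
\mathcal L(q)=E_{\kappa^{(p)}}(q)\le E_{\kappa^{(p)}}(u_N)+\frac{\rho B}2+\frac{B|S_N|^2}2\le\mathcal L(u_0)+\frac{p+2}2\,\rho B .
$$

Since $(p+2)/2\le2p$, this proves the claim. ∎

### Proof of Theorem 2

**Upper bound.** Apply Theorem 1(i) with $B=2R(H)$ and $\delta=n^{-2}$. Every vertex has loss at most $4n^2R(H)$, so the failure event adds at most $4R(H)$ to the expectation. Moreover $\mathcal L(u_0)\le n^2r^2R(H)$, which vanishes as $r\to0$.

**A lemma on crossings.** The lower bounds use groups of weights that move together. A finely tuned schedule could bring such a group just to the boundary, freeze a part of it, and then retreat. We first show that this can happen only for a few groups.

Fix a stable schedule and $0<\lambda\le\|H\|$. Define

$$
g_0=1,\qquad g_{t+1}=g_t+h_tF_t,\qquad F_t=\kappa_tg_t-\lambda(g_t-1). \tag{6}
$$

Then $y_t=\alpha g_t$ follows (2), without clipping, for the scalar loss $\frac\lambda2(y-\alpha)^2$. Since $g_{t+1}=\beta_t((1-\gamma_t\lambda)g_t+\gamma_t\lambda)$, we have $g_t\ge1$ for all $t$.

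Given $\omega>0$, call $\alpha\in(0,1-\omega)$ **regular** for $(\lambda,\omega)$ if

$$
g_{t+1}\ge g_t\quad\text{whenever } t<N\text{ and }1-\omega\le\alpha\max_{s\le t}g_s<1+\omega .
$$

**Lemma 3.** *Let the schedule belong to $\mathcal M_P$. Among any values $\alpha\in(0,1-\omega)$ at mutual distance at least $2\omega$, at most $P$ are not regular for $(\lambda,\omega)$.*

*Proof.* Let the rate be monotone on each $[\tau_{i-1},\tau_i)$, where $0=\tau_0\le\dots\le\tau_P=N$. Put $G_i=\max_{s\le\tau_i}g_s$. From (6),

$$
F_{t+1}=\beta_t(1-\gamma_t\lambda)F_t+(\kappa_{t+1}-\kappa_t)g_{t+1}.
$$

So the inequality $F_t\le0$ persists along a stretch with non-increasing rate. Likewise, $F_t\ge0$ persists along a stretch with non-decreasing rate.

Suppose that $\alpha$ is not regular, and let $t\in[\tau_{i-1},\tau_i)$ be the first time at which the condition fails. Then $F_t<0$. By the minimality of $t$, we also have $g_t=\max_{s\le t}g_s$.

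If the rate is non-increasing on this stretch, $g$ does not increase between $t$ and $\tau_i$, so $g_t=G_i$. If the rate is non-decreasing, then $F_s<0$ for $\tau_{i-1}\le s\le t$, so $g_t=G_{i-1}$. In both cases $\alpha G_k\in[1-\omega,1+\omega)$ for some $k$. Here $k\ne0$, because $\alpha<1-\omega$. Since $G_k\ge1$, each $k$ accounts for at most one of the given values. ∎

**The instance.** The loss with $H=I$ and $u^*=0$ equals $R(H)=n/2$ at every vertex, so the ratio is always at least $1$. This settles the case $n^{1/(2p+1)}<8$. Otherwise set $m=\lfloor n^{1/(2p+1)}/2\rfloor\ge4$, and define

$$
k_j=m^{2(p-j)+1},\quad\lambda_j=\frac{m^2}{k_j}\quad(0\le j\le p),\qquad a_0=0,\quad a_j=3\lambda_{j-1}=\frac3{k_j}\quad(1\le j\le p).
$$

The $a_j$ increase with $j$, and $\lambda_j>5a_j$. For $0\le j\le p$ and $1\le l\le2p$, block $(j,l)$ has $k_j$ weights. Its Hessian and its optimum are

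$$
a_jI+(\lambda_j-a_j)\frac{\mathbf 1\mathbf 1^\top}{k_j}\qquad\text{and}\qquad\alpha_l\mathbf 1,\quad\text{where }\alpha_l=\frac12+\frac l{8p}\le\frac34 .
$$

The loss is the sum over all blocks. It uses at most $4p\,m^{2p+1}\le n$ weights. The remaining weights do not enter the loss and have $u_i^*=0$.

Within a block, any $u$ has an admissible rounding with $|\sum_i(q_i-u_i)|\le1$, because the attainable sums are spaced by $2$. This rounding costs at most $\frac12(4a_jk_j+\lambda_j/k_j)\le13/2$. Hence $R(H)\le13p(p+1)$.

A block whose output is $\mathbf 1$ costs $\frac12\lambda_jk_j(1-\alpha_l)^2\ge m^2/32$. We show that at least $p$ blocks have this output. This gives $\mathcal L(q)/R(H)\ge m^2/(416(p+1))$, as required.

**Choosing the scale.** Fix a stable schedule whose rate is non-increasing on each $[\tau_i,\tau_{i+1})$, where $0=\tau_0\le\dots\le\tau_p=N$. Let $j$ be the first index in $\{0,\dots,p-1\}$ such that

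$$
\prod_{\tau_j\le t<\tau_{j+1},\ \kappa_t>a_{j+1}}\beta_t\ \ge\ 9, \tag{7}
$$

and let $j=p$ if there is none. The minimality of $j$ and the monotonicity of the $a_i$ give

$$
\prod_{t<\tau_j,\ \kappa_t>a_j}\beta_t\ \le\ 9^p. \tag{8}
$$

Put

$$
\omega=\frac1{20p},\qquad \varepsilon=\frac{\omega}{6\cdot9^p},\qquad r=\frac{\varepsilon}{3\cdot9^p}.
$$

This $r$ is the radius in the theorem. By Lemma 3, at least $p$ of the values $\alpha_l$ are regular for $(\lambda_j,\omega)$. Fix one of them and work in block $(j,l)$. Write $\alpha,\lambda,a$ for $\alpha_l,\lambda_j,a_j$, and let $y_t=\alpha g_t$. All entries of the block Hessian are non-negative and its rows sum to $\lambda$. Therefore

$$
\partial_i\mathcal L(u)\le\lambda(1-\alpha)\le\lambda/2\qquad\text{on the whole cube}. \tag{9}
$$

**At time $\tau_j$, all weights of the block are at least $1/3$.** Up to and including the first freezing time, $z_t-y_t\mathbf 1$ evolves linearly. At step $t$, its component along $\mathbf 1$ is multiplied by $1+h_t(\kappa_t-\lambda)$. Its orthogonal component is multiplied by $1+h_t(\kappa_t-a)$. Both factors lie in $[0,\beta_t]$, and they lie in $[0,1]$ if $\kappa_t\le a$. The two components start with sup norms at most $r$ and $2r$. For such times $t\le\tau_j$, (8) gives

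$$
\|z_t-y_t\mathbf 1\|_\infty\le3\cdot9^pr=\varepsilon. \tag{10}
$$

If $y_t<1-\varepsilon$ for all $t\le\tau_j$, then nothing freezes and all weights are at least $\alpha-\varepsilon\ge1/3$.

Otherwise let $s_0\le\tau_j$ be the first time at which $y_t\ge1-\varepsilon$. Then (10) holds at $s_0$. Let $s_1$ be the smaller of $\tau_j$ and the first time at which $y_t\ge1+\omega$. For $s_0\le t<s_1$, regularity gives $y_{t+1}\ge y_t\ge1-\varepsilon$. Hence

$$
\kappa_t\ge\lambda(1-\alpha/y_t)\ge\lambda/5>a .
$$

So these steps all occur in the product (8), and they satisfy $h_t\lambda\le5(\beta_t-1)$.

Put $X_t=y_t-z_{t,i}$. If weight $i$ is free at such a time $t$, then (2) and (9) give

$$
X_{t+1}\le\beta_tX_t+h_t\lambda(1-y_t)\le\beta_tX_t+5\varepsilon(\beta_t-1).
$$

Equivalently, $X_{t+1}+5\varepsilon\le\beta_t(X_t+5\varepsilon)$. As $X_{s_0}\le\varepsilon$, we obtain $X_t\le6\cdot9^p\varepsilon=\omega$ on $[s_0,s_1]$, up to and including the time at which weight $i$ freezes.

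Each weight is therefore either frozen at $+1$ or at least $y_t-\omega\ge1/3$. If $s_1=\tau_j$, the claim follows. If $s_1<\tau_j$, then $y_{s_1}\ge1+\omega$, so all weights are frozen at $+1$ and the claim follows again.

**The block outputs $\mathbf 1$.** If $j=p$, then $\tau_j=N$ and we are done. Otherwise the steps in (7) form an initial segment of $[\tau_j,\tau_{j+1})$, because the rate is non-increasing there. On this segment $\kappa_t>3\lambda$. By (9), a free weight with $u_{t,i}\ge1/3$ satisfies

$$
z_{t+1,i}\ge u_{t,i}\,(1+h_t\kappa_t/2)\ge u_{t,i}\sqrt{\beta_t}.
$$

By (7), every weight is frozen at $+1$ by the end of the segment. ∎

### Proof of Theorem 3

The upper bound follows as in Theorem 2, using the staircase schedule with $p=\lceil\log_2n\rceil$. For the lower bound it suffices to treat $P=\lfloor\sqrt n\rfloor$. Since the ratio is at least $1$, we may also assume that $n$ is large.

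The hard Hessian has $J$ levels of curvature. An optimal rounding lets the errors of different levels cancel, whereas ANA will pay for each level separately.

**Lemma 4.** *Let $J\ge1$, $D=J^2$ and $\lambda_j=2^{-j}$. There is a matrix $H\succeq0$ whose coordinates are partitioned into levels $j=1,\dots,J$ of sizes $D2^{j-1}$, such that:*

*(a) the indicator vector of level $j$ is an eigenvector with eigenvalue $\lambda_j$;*

*(b) $v^\top Hv\ge\lambda_j|v|^2/4$ for every $v$ supported on levels $1,\dots,j$;*

*(c) $R(H)\le5D$.*

*Proof.* The coordinates of level $j$ are the pairs $(b,x)$, where $1\le b\le D$ and $x\in(0,1)$ is an odd multiple of $2^{-j}$. Put

$$
\|v\|_*^2=\sum_{b=1}^D\int_0^1\Big(\sum_{x\le s}v_{b,x}\Big)^2ds .
$$

Let $f_j$ vanish outside level $j$ and, for each $b$, alternate between $+1$ and $-1$ along that level. Then $|f_j|^2=D2^{j-1}$ and $\|f_j\|_*^2\le D$. Let $\Pi_j$ be the orthogonal projection onto $f_j$, and let $\Pi=\sum_j\Pi_j$. Define $H$ by

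$$
v^\top Hv=\|v-\Pi v\|_*^2+\sum_{j=1}^J\lambda_j|\Pi_jv|^2 .
$$

Then $Hf_j=\lambda_jf_j$. Changing the signs of coordinates turns each $f_j$ into an indicator vector and does not affect (b) or (c). It remains to check these two properties.

If $v$ is supported on levels $1,\dots,j$, then so is $v'=v-\Pi v$. For each $b$, the entries of $v'$ are the differences of its consecutive partial sums on the grid of mesh $2^{-j}$. Hence $|v'|^2\le4\cdot2^j\|v'\|_*^2$. The second term of $v^\top Hv$ is at least $\lambda_j|\Pi v|^2$. This proves (b).

For (c), fix $u$ in the cube. Put $\pi_{b,x}=(1+u_{b,x})/2$ and $\Sigma_{b,x}=\sum_{x'\le x}\pi_{b,x'}$. With $U_1,\dots,U_D$ independent and uniform on $[0,1)$, set

$$
q_{b,x}=2\big(\lfloor\Sigma_{b,x}+U_b\rfloor-\lfloor\Sigma_{b,x}-\pi_{b,x}+U_b\rfloor\big)-1 .
$$

This is an admissible rounding of $u$. The entries of $v=q-u$ have mean zero and variance at most $1$. Its partial sums have modulus at most $2$, so $\|v\|_*^2\le4D$.

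Write $\Pi_jv=\xi_jf_j$. Each $\xi_j$ is an average of $D$ independent centered variables of variance at most $1$, so $\mathbb E\xi_j^2\le1/D$. Consequently

$$
\mathbb E\|\Pi v\|_*^2\le J\sum_jD\,\mathbb E\xi_j^2\le J^2=D,\qquad\mathbb E\sum_j\lambda_j|\Pi_jv|^2\le J/2\le D .
$$

Therefore $\mathbb E[v^\top Hv]\le(2\sqrt D+\sqrt D)^2+D=10D$, which proves (c). ∎

**Lemma 5.** *Let $H$ be as in Lemma 4, and let $0<\omega<1/64$. There is $r>0$, depending only on $H$ and $\omega$, with the following property. Consider a stable schedule and a value $\alpha\in[31/32,63/64]$ that is regular for $(\lambda_j,\omega)$ for every $j$. If $u^*=\alpha\mathbf 1$ and $\|u_0-u^*\|_\infty\le r$, then ANA returns $\mathbf 1$.*

*Proof.* Let $\bar u_t$ be the orbit of ANA started exactly at $u^*$. Let $y^j_t=\alpha g_t$, with $g$ given by (6) for $\lambda=\lambda_j$. By (a), $\bar u_t$ equals $y_t^j$ on level $j$ until $y^j$ first reaches $1$. From then on it equals $1$ on that level. Put $d_t=u_t-\bar u_t$.

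Below, $K_1,K_2\ge1$ depend only on $H$, and $\varepsilon>0$ is small enough in terms of $H$ and $\omega$. Fix $t<N$ and assume that $|d_s|\le\varepsilon$ for all $s\le t$. For $s\le t$, every free weight $i$ of level $j$ satisfies

$$
u_{s,i}\ge\frac34,\qquad\partial_i\mathcal L(u_s)\le\frac{\lambda_j}{32}+\|H\|\varepsilon\le\frac{\lambda_j}{16},\qquad z_{s+1,i}\ge\frac{\beta_s}2 . \tag{11}
$$

So no weight freezes at $-1$ up to time $t+1$. If all weights are frozen at time $t+1$, the output is $\mathbf 1$. Assume instead that some weight is still free. Then (11) gives $\beta_s<2$, and hence $h_s\|H\|\le2$, for all $s\le t$. We will prove that $|d_{t+1}|\le\varepsilon$. By induction this proves the lemma, because $|d_N|\le\varepsilon$ also implies $q=\mathbf 1$.

*Step 1: a free weight limits the growth of errors.* Let a weight $i$ of level $j$ be free at time $s_1\le t+1$. By (2) and (11), each earlier increment $u_{s+1,i}-u_{s,i}$ is at least $h_s(\kappa_s/2-\lambda_j/16)$. The weight stays in $[3/4,1)$ before time $s_1$, so

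$$
\sum_{s_0\le s<s_1}h_s(\kappa_s-\lambda_j/8)\le\frac12\qquad\text{for every }s_0\le s_1 .
$$

Suppose that non-negative numbers $X_s$ and $Y$ satisfy

$$
X_{s+1}\le\big(1+h_s(\kappa_s-\lambda_j/4)\big)X_s+h_sY\qquad(s_0\le s<s_1). \tag{12}
$$

Iterating and using $1+x\le e^x$, we obtain

$$
X_{s_1}\le\sqrt e\,X_{s_0}+\sqrt e\,Y\sum_{s_0\le s<s_1}h_s\exp\Big(-\frac{\lambda_j}8\sum_{s<s'<s_1}h_{s'}\Big)\le K_1(X_{s_0}+Y). \tag{13}
$$

The last inequality holds because $h_s\lambda_j\le2$. Comparison with an integral then bounds the sum by $8e^{1/4}/\lambda_j$.

*Step 2: free coordinates.* We claim that, for $s\le t$ and $i\in S_s$,

$$
\bar u_{s+1,i}=\operatorname{clip}\big(\beta_s(\bar u_{s,i}-\gamma_s\partial_i\mathcal L(\bar u_s))\big). \tag{14}
$$

This is clear if $\bar u_{s,i}<1$. Otherwise let $j$ be the level of $i$, and let $s_0\le s$ be the first time at which $y^j\ge1$. For $s_0\le k\le s$, put $X_k=y^j_k-u_{k,i}$. Subtracting the two updates at time $s_0-1$ gives $0\le X_{s_0}\le2\varepsilon$.

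If $k<s$ and $y_k^j\ge1$, then $X_k\ge0$ and $y_k^j-1\ge X_k-\varepsilon$. It follows that

$$
X_{k+1}\le\beta_kX_k-h_k\lambda_j(y_k^j-1)+h_k\|H\|\varepsilon\le\big(1+h_k(\kappa_k-\lambda_j)\big)X_k+2h_k\|H\|\varepsilon .
$$

So (12) holds with $Y=2\|H\|\varepsilon$ for as long as $y^j$ stays at least $1$. By (13), during this time

$$
y_k^j\le1+K_1(2+2\|H\|)\varepsilon<1+\omega .
$$

Regularity then gives $y^j_{k+1}\ge y^j_k\ge1$. By induction on $k$, this holds up to $k=s$. Hence $\kappa_s\ge\lambda_j(1-\alpha/y_s^j)\ge\lambda_j(1-\alpha)$. The argument of $\operatorname{clip}$ in (14) is therefore at least $1$, which proves the claim.

Since $\operatorname{clip}$ is $1$-Lipschitz, (14) implies

$$
|d_{s+1,i}|\le\beta_s\big|\big((I-\gamma_sH)d_s\big)_i\big|\qquad(i\in S_s). \tag{15}
$$

*Step 3: frozen coordinates.* Let $s\le t$ and $i\notin S_s$. Then $u_{s,i}=1$ and $\bar u_{s,i}\ge1-\varepsilon\ge1-\omega$. Either $\bar u_{s,i}=1$, or regularity gives $\bar u_{s+1,i}\ge\bar u_{s,i}$. In both cases

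$$
|d_{s+1,i}|\le|d_{s,i}|\qquad(i\notin S_s). \tag{16}
$$

*Step 4: conclusion.* Split $\{0,\dots,t+1\}$ into at most $n$ maximal intervals on which the free set is constant. Consider one such interval, starting at time $s_0$ and with free set $S$. Let $j$ be the largest level that meets $S$.

By (b), (15) and (16), the norms $X_s=|(d_s)_S|$ satisfy (12) with $Y=\|H\|\,|d_{s_0}|$. By (13) and (16), $|d_s|\le K_2|d_{s_0}|$ throughout the interval. A step from one interval to the next multiplies $|d_s|$ by at most $3$, by (15), (16) and $\beta_s<2$. Thus

$$
|d_{t+1}|\le(3K_2)^n\sqrt n\,r ,
$$

where $n$ is here the order of $H$. For $r$ small enough, the right-hand side is at most $\varepsilon$. This also gives $|d_0|\le\varepsilon$, which starts the induction. ∎

We now finish the proof of the theorem. Let $J=\lfloor(\log_2n)/4\rfloor$. Take the direct sum of $2JP$ copies of the matrix of Lemma 4, and give the $l$-th copy the optimum $\alpha_l\mathbf 1$, where

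$$
\alpha_l=\frac{31}{32}+\frac l{128JP}\qquad(1\le l\le2JP).
$$

This uses at most $2J^3P2^J\le n$ weights when $n$ is large. The remaining weights do not enter the loss. By (c), the optimal rounding guarantee of the whole Hessian is at most $10JPD$.

Let $\omega=1/(300JP)$, and fix a stable schedule in $\mathcal M_P$. Applying Lemma 3 to each $\lambda_j$ shows that at least $JP$ of the values $\alpha_l$ are regular for all $j$. By Lemma 5, the corresponding copies return $\mathbf 1$ from every start in a box whose radius does not depend on the schedule. By (a), each such copy has loss

$$
\frac12(1-\alpha_l)^2\sum_{j=1}^J\lambda_jD2^{j-1}\ge\frac{JD}{2^{14}} .
$$

The approximation ratio is therefore at least $J/(10\cdot2^{14})\ge c\log n$. ∎
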